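\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Markov Decision Processing Networks with Unknown Service Dynamics:\\ Throughput Optimality and Backlog Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov Decision Processing Network (MDPN) is a multiclass queueing system whose service is produced by a finite Markov decision process. Bhambay, Vasantam and Walton gave a throughput optimal policy for MDPNs whose transition law is known and unichain. We give one policy that is throughput optimal for every finite MDPN with bounded i.i.d.\ arrivals, including periodic and multichain networks, where stability is required from every initial state. The policy observes server states, arrivals and offered service. It is told only the dimensions of the model and a bound $B$ on the Euclidean norm of the arrivals and of the service in a slot.

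Suppose that the load has slack $\epsilon$, and that the server states needed to carry it can be reached in mean time $D$. Then the long-run mean length of the longest queue is $O(B^2D/\epsilon)$, with an absolute constant. In the worst case no policy has a better order, even with full knowledge of the model. From an empty start, the mean length of the longest queue is $\widetilde O(MB^2D/\epsilon)$ at all times, where $M$ is the number of possible server transitions. Examples with sparse transition laws show that this is optimal up to logarithmic factors when the law is unknown.

The main tool is a lifted Metropolis walk that makes the servers follow a prescribed stationary measure without any use of mixing.
\end{abstract}

\section{Introduction}

In a Markov Decision Processing Network (MDPN), each scheduling decision serves requests and also moves the servers to a new state. \citet{BVW} introduced the model to describe quantum switches, assemble-to-order systems, ride-hailing fleets and call centres. Their main result (Theorem~3 of that paper) is that their Weighted Average Reward Policy (WARP) is throughput optimal. In each epoch, WARP solves the average reward Markov decision process (MDP) whose rewards are weighted by the current queue lengths.

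That theorem has three limitations. The policy must know the transition law of the servers. The proof needs the server process to be unichain and aperiodic under every stationary policy. Finally, the conclusion is positive recurrence, with no bound on the queues. These limitations matter in the motivating applications. Decoherence rates and lead times have to be estimated, and a fleet that can be kept in either of two districts is not unichain. \citet{BVW} name guarantees for reinforcement learning in MDPNs as a direction for future work.

This paper removes all three limitations with a single policy, and gives lower bounds that match its backlog.

\subsection{Scheduling without a Model of the Servers}

We begin with an informal account. The formal definitions are in Sections~\ref{sec:model} and~\ref{sec:scheme}.

\subsubsection{Tracking in Place of Timescale Separation.}
A load can be carried if some stationary state-action measure $\mu$ offers each queue more service than it needs, by a margin $\epsilon$. Running the stationary policy associated with $\mu$ is not enough, because that policy may mix slowly or have several recurrent classes. The controller must sometimes intervene and drive the servers to a new state, which takes about $D$ slots. When $B$ is of order one, it can afford to do this once in about $D/\epsilon$ slots.

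Our controller keeps a vector that records how far the planned service has strayed from its $\mu$-average. A Metropolis rule confines this vector to a cube of half-width $w$, and each rejection triggers an intervention. The destination is chosen so that the joint law of the vector and the server state stays below an explicit product measure. Interventions then occur at rate $O(1/w)$, whatever the mixing time and the number of queues. So $w$ can be of order $D/\epsilon$.

\subsubsection{Learning One Trial at a Time.}
The measure $\mu$ is computed from an optimistic estimate of the model and is tracked in short trials. A trial is stopped before it can add more than $O(w)$ to any queue. With probability at least $7/8$, it either offers every queue a net service of order $w$ or gathers a fixed amount of information about the model. If the servers have $M$ possible transitions, the second outcome can occur only $\widetilde O(M)$ times in an epoch. Data are discarded between epochs, which allows the system, controller included, to be positive recurrent.

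\subsection{Contributions}

All results assume finite state and action sets, bounded i.i.d.\ arrivals, and that the server state and the offered service are observed.
\begin{enumerate}
\item The \emph{Optimistic Tracking Policy} (OTP) is throughput optimal for every MDPN. It knows neither the transition law nor the arrival rates, and no ergodicity is assumed (Theorem~\ref{thm:main}).
\item With slack $\epsilon$ and access time $D$ (Definition~\ref{def:adm}), the long-run mean of the longest queue is $O(B^2D/\epsilon)$. The constant does not depend on the numbers of queues, states or actions, and the policy is not told $\epsilon$ or $D$ (Theorem~\ref{thm:backlog}(a)).
\item Under the same condition and from an empty start, the mean of the longest queue is $\widetilde O(MB^2D/\epsilon)$ uniformly in time (Theorem~\ref{thm:backlog}(b)).
\item As worst-case bounds in these parameters, the first is optimal up to a constant and the second up to logarithmic factors (Theorem~\ref{thm:lower}). The examples have two successors for each state-action pair. We do not prove that the factor $M$ is needed for dense transition laws.
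\end{enumerate}
The absolute constants are large, and no attempt is made to reduce them.

\subsection{Literature Review}

\subsubsection{Queues with Controlled Service.}
MaxWeight \citep{TE} is throughput optimal when decisions do not affect future service. \citet{BVW} show that it can fail otherwise, and theirs is the work closest to this one. \citet{CLM} use a frame-based MDP policy for known channels with switchover delay. \citet{NS} obtain backlog of order $1/\epsilon$ in Markov modulated networks and allow unknown statistics for the exogenous inputs. They need a known transition structure and forced renewals to a fixed state. For quantum switches, \citet{Sri} trades a fraction of the capacity for lower complexity.

\subsubsection{Learning in Queues.}
\citet{KSJS} study queues with unknown i.i.d.\ service rates. \citet{FLW} measure the transient backlog caused by learning such rates. For one queue and $K$ servers it is of order $K/\epsilon$, up to logarithms. Theorems~\ref{thm:lower}(b) and~\ref{thm:backlog}(b) address the analogous question when service is an unknown controlled Markov process.

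\subsubsection{Multi-Objective and Constrained MDPs.}
\citet{Che} learns communicating MDPs with vector outcomes, and identifies the cost of moving between recurrent classes as the main obstacle. Weakly communicating constrained MDPs are treated by \citet{CJL} and \citet{YBL1}, and by \citet{YBL2}, whose subject is $\widetilde O(\sqrt T)$ regret and violation with an efficient algorithm. These guarantees concern sums that start at time zero. A queue length is the largest deficit over all intervals that end at the present, so they give neither bounded backlog nor positive recurrence.

\subsubsection{Sources of the Techniques.}
Optimistic planning and the diameter come from \citet{JOA}, and our learning lower bound adapts their example. The alternative between success and information goes back to \citet{KS}. Chain rules for the Hellinger distance are standard in interactive learning \citep{FKQR}. The steady-state lower bound is a second moment argument in the manner of \citet{Kin}.

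Walks with a prescribed invariant law are used for online vector balancing by \citet{LSS}. The Metropolis walk with a cosine-squared density on a cube, and its analysis by Fisher information, are due to \citet{SV}, who treat steps with independent random signs. Replacing a rejection by a change of velocity is the idea of event-chain Monte Carlo \citep{BKW,MKK}. Here the velocities are generated by an arbitrary controlled Markov chain, and a change of velocity is a control action with a cost.

\subsection{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:scheme} gives the capacity region, the lower bounds and the policy. Section~\ref{sec:main} states the main theorems and the three propositions on which they rest, and proves the tracking estimate. The remaining proofs are in the appendices.

\section{Markov Decision Processing Network: Model Description}\label{sec:model}

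\subsection{Basic Notation}
We write $\norm{\cdot}$ for the maximum norm, $\norm{\cdot}_2$ for the Euclidean norm and $[x]_+=\max(x,0)$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For distributions $f,g$ on a finite set, let
\[
H^2(f,g)=1-\sum_z\sqrt{f(z)g(z)}=\tfrac12\norm{\sqrt f-\sqrt g}_2^2 .
\]
The Hellinger distance $H$ is a metric bounded by $1$, and $2H^2(f,g)\le \mathrm{KL}(f\|g)$.

\subsection{Network Model}

\subsubsection{Servers.}
The server states $\cZ$ and the actions $\cA$ are finite sets. An element $i=(z,a)$ of $\cZ\times\cA$ is called a \emph{pair}. In slot $t$ the controller sees the state $Z(t)$ and chooses an action $a(t)$, and we put $I(t)=(Z(t),a(t))$. The next state $Z(t+1)$ and the schedule $\sigma(t)\in\mathbb Z_+^R$ are then drawn from a joint law that depends only on $I(t)$. Let $P_i$ be the law of the next state under the pair $i$, and let $M_i$ be the size of its support. The number of possible transitions is
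\[
M=\sum_iM_i,\qquad |\cZ||\cA|\le M\le|\cZ|^2|\cA| .
\]

\subsubsection{Requests.}
There are $R$ queues. The arrival vectors $\alpha(t)\in\mathbb Z_+^R$ are i.i.d.\ with mean $\lambda$. Each is independent of the past and of the server transition in its slot. As in \citet{BVW}, the servers run whether or not requests are waiting, and
\[
Q(t+1)=[Q(t)-\sigma(t)]_++\alpha(t).
\]
We assume that $\norm{\sigma(t)}_2\le B$ and $\norm{\alpha(t)}_2\le B$ for some $B\ge1$. This holds if at most $B$ requests arrive, and at most $B$ are scheduled, in a slot.

The net service $\xi(t)=\sigma(t)-\alpha(t)$ satisfies $\norm{\xi(t)}\le B$ and $\norm{\xi(t)}_2^2\le2B^2$. Let $m_i\in\mathbb R^R$ be its mean under the pair $i$. For $s\le t$, define the largest net input
\[
Y(s,t)=\max_r\Big(-\sum_{s\le s'<t}\xi_r(s')\Big).
\]
It is subadditive over adjacent intervals. Iterating $Q_r(t+1)=\max\{Q_r(t)-\xi_r(t),\alpha_r(t)\}$ gives
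\begin{equation}\label{eq:lindley}
\norm{Q(t)}\le\max\Big\{\norm{Q(s)}+Y(s,t),\ B+\max_{s<s'\le t}Y(s',t)\Big\}.
\end{equation}

\subsection{Policies}
A policy chooses actions from the observed history and its own random draws. The history contains the server states, queue lengths, arrivals and schedules, including any unused service. Our policy is given $\cZ$, $\cA$, $R$ and $B$, and nothing else.

Like WARP, it works in epochs. At the start of each epoch, the state of the network and the controller lies in a countable set, and these states form a time-homogeneous Markov chain. We call the system \emph{positive recurrent} if there is a finite set of such states with the following property: from every state, the mean number of slots until a later epoch starts in the set is finite. The chain then enters a positive recurrent class almost surely.

\section{A Scheduling Scheme that Learns}\label{sec:scheme}

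\subsection{Capacity Region}
For a distribution $\mu$ on pairs, write $\mu(z)=\sum_a\mu_{(z,a)}$. It is \emph{stationary} for $P$ if $\sum_i\mu_iP_i(z)=\mu(z)$ for all $z$. Its \emph{slack} is $\min_r\sum_i\mu_im_{i,r}$. A nonempty set $\cK\subseteq\cZ$ is \emph{closed} if no action can lead out of it. A \emph{closed class} is a minimal closed set.

\begin{definition}
Let $\mathcal C^\circ$ be the set of $\lambda$ for which every closed class carries a stationary measure with positive slack. A policy is \emph{throughput optimal} if the system is positive recurrent whenever $\lambda\in\mathcal C^\circ$.
\end{definition}

In a unichain model there is one closed class, and it carries every stationary measure. Then $\mathcal C^\circ$ is the region of \citet{BVW}.

In general, no further load can be carried from every initial state, apart from the critical case of zero slack. Indeed, suppose that the servers start in a closed class and that $\E\norm{Q(t)}/t\to0$ along a subsequence. Let $\mu^t$ be the mean frequencies of the pairs in the first $t$ slots. Every limit point of $\mu^t$ is stationary, and $\E Q_r(t)/t\ge-\sum_i\mu^t_im_{i,r}$. So the class carries a stationary measure with nonnegative slack.

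The backlog bounds use a quantitative form of this condition.

\begin{definition}\label{def:adm}
Let $D\ge1$ and $\epsilon>0$. A closed set $\cK$ is \emph{$(D,\epsilon)$-admissible} if it carries a stationary measure $\mu$ with slack at least $\epsilon$ such that the following holds. For each $y$ with $\mu(y)>0$, some rule $\pi^y:\cZ\to\cA$ reaches $y$ from every state of $\cK$ in mean time at most $D$.
\end{definition}

Necessarily $\epsilon\le B$. If there is only one closed class and $\lambda\in\mathcal C^\circ$, then $\cZ$ itself is admissible, with a value of $D$ that does not depend on $\lambda$. This covers all unichain and all weakly communicating models. For a communicating model, $D$ can be taken to be the diameter, or $1$ if that is larger.

\subsection{Limits on Every Policy}

\begin{theorem}\label{thm:lower}
Let $B\ge1$ be an integer and let $|\cZ|\ge2$ be a power of two. Suppose that $|\cA|\ge2$, $|\cZ||\cA|\ge128$, $D\ge20\log_2|\cZ|$ and $0<\epsilon\le B/32$. Consider the unichain, aperiodic MDPNs with one queue, started empty, for which $\cZ$ is $(D,\epsilon)$-admissible and $M=2|\cZ||\cA|$.
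\begin{enumerate}
\item[(a)] In one of these networks, every policy, even one that knows the model, has
\[
\liminf_{t\to\infty}\frac1t\sum_{s<t}\E Q(s)\ge\frac{B^2D}{64\,\epsilon}.
\]
\item[(b)] Fix a policy that may be told $\lambda$, $D$ and $\epsilon$, but not the transition law. In one of these networks it has $\sup_t\E Q(t)\ge c\,MB^2D/\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We now build a policy that meets these limits.

\subsection{Estimates and Plans}
Let $L_0$ be the least power of two that is at least $2^{30}BR|\cZ|^2|\cA|$. A \emph{level} is a power of two $L\ge L_0$. Each epoch has a level $L$, and we set
\[
T=L^{12},\qquad \iota=50\log L,\qquad \kappa=2^{-11}.
\]
Suppose that the data contain $N_i$ plays of the pair $i$. Let $\hat P_i$ be the empirical law of the next state, $\Gamma_i$ the size of its support, and $\hat m_i$ the empirical mean of $\xi$. Define the \emph{uncertainty} and the confidence set of $i$ by
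\[
u_i=\min\{1,\Gamma_i\iota/N_i\},\qquad \cP_i=\{f:H^2(f,\hat P_i)\le u_i\}.
\]
If $N_i=0$, put $u_i=1$ and $\hat m_i=0$, and let $\cP_i$ contain every distribution. The estimates are \emph{valid} if $P_i\in\cP_i$ and $\norm{\hat m_i-m_i}\le2B\sqrt{u_i}$ for all $i$.

\begin{definition}
A \emph{plan} consists of numbers $d$ and $\eta$ with $d,\,B/\eta\in\{1,2,4,\dots\}$, together with the following.
\begin{enumerate}
\item[(i)] Laws $\tilde P_i\in\cP_i$ and a measure $\mu$, stationary for $\tilde P$, with $\sum_i\mu_i(\hat m_{i,r}+2B\sqrt{u_i})\ge\eta$ for all $r$.
\item[(ii)] For each $y$ with $\mu(y)>0$, a rule $\pi^y:\cZ\to\cA$ and laws $\tilde P^y_i\in\cP_i$ under which $y$ is reached from every state in mean time at most $d$.
\end{enumerate}
For a plan we set
\begin{equation}\label{eq:param}
w=2^{14}B^2d/\eta,\qquad W=12w,\qquad n=24w/\eta .
\end{equation}
We call $W$ the \emph{width} of the plan. Note that $n$ is an integer.
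\end{definition}

The search for a plan does not involve the queue lengths. For given $d$ and $\eta$, shortest path problems over the confidence sets decide which states $y$ may be used. Condition (i) is then a convex feasibility problem in the flows $\mu_i\tilde P_i(z)$.

\subsection{Trials}\label{sec:trial}
Fix the estimates and a plan. Define vectors in $\mathbb R^{R+1}$ by $g_i=(\hat m_i,2B\sqrt{u_i})$ and $v_i=g_i-\sum_j\mu_jg_j$. Then
\begin{equation}\label{eq:v}
\sum_i\mu_iv_i=0,\qquad\sum_i\mu_i\norm{v_i}_2^2\le6B^2 .
\end{equation}
Let $p$ be the probability density that vanishes outside $(-w,w)^{R+1}$ and is given inside by
\[
p(x)=\prod_{r=1}^{R+1}\frac1w\cos^2\Big(\frac{\pi x_r}{2w}\Big).
\]
Put
\[
e^+(x)=\sum_j\mu_j[p(x-v_j)-p(x)]_+,\qquad e^-(x)=\sum_j\mu_j[p(x)-p(x-v_j)]_+ .
\]
A \emph{trial} starts by drawing a point $X$ from $p$ and, independently, a pair $J$ from $\mu$. This draw counts as one \emph{jump}. The trial then repeats the following round.
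\begin{enumerate}
\item Let $y$ be the state of $J$. Follow $\pi^y$ until the servers are at $y$. The slots used, if any, are \emph{travel slots}.
\item Play the action of $J$. This is a \emph{main slot}. Stop if it is the $n$th one.
\item Let $z'$ be the new server state, and \emph{abort} if $\mu(z')=0$. Otherwise draw $a'$ with probability $\mu_{(z',a')}/\mu(z')$, and put $J'=(z',a')$ and $X'=X+v_{J'}$. With probability $\min\{1,p(X')/p(X)\}$, accept and set $J=J'$. On rejection, \emph{jump} to $J=j$ with probability
\[
\frac{\mu_j\,[p(X')-p(X'-v_j)]_+}{\max\{e^+(X'),e^-(X')\}},
\]
and abort with the remaining probability. Set $X=X'$.
\end{enumerate}
A rejection implies $e^+(X')>0$, so step 3 is well defined. Both an acceptance and a jump require $p(X')>0$, so $X$ stays in the cube until an abort.

The trial ends early if it aborts, or as soon as one of the following occurs.
\begin{enumerate}
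\item[(S1)] The sum of $u_{I(t)}$ over its slots exceeds $\kappa$.
\item[(S2)] Its \emph{overhead}, the number of jumps plus the number of travel slots, exceeds $w/B$.
\item[(S3)] $Y(s,t)>11w$ for some interval $[s,t)$ of its slots.
\end{enumerate}
A trial is a \emph{learning trial} if (S1) occurs. Otherwise it is a \emph{success} if it plays $n$ main slots and $Y\le-W$ over the whole trial, and a \emph{failure} if not. Every trial lasts at least one slot and at most $n+w/B\le2n$ slots. By (S3),
\begin{equation}\label{eq:cap}
Y(s,t)\le11w+B\le W\quad\text{for every interval inside a trial.}
\end{equation}

\subsection{Optimistic Tracking Policy (OTP)}
\begin{quote}
\textbf{OTP.} The first epoch has the least level $L$ with $\norm{Q(0)}\le L^4$. An epoch of level $L$ begins with a \emph{warm-up} of $\log_2L$ uniformly random actions, after which all data are erased. It then repeats these steps.
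\begin{enumerate}
\item End the epoch if it has lasted at least $T$ slots or if $\norm Q>2L^4$.
\item On the first pass, and after each learning trial, refresh the estimates using all slots since the warm-up, and choose a plan of least width. End the epoch if no plan has width at most $L$.
\item Run a trial with the current estimates and plan.
\end{enumerate}
The epoch is \emph{complete} if it lasts at least $T$ slots and ends with $\norm Q\le(L/2)^4$. The next level is $\max\{L/2,L_0\}$ after a complete epoch, and $2L$ otherwise.
\end{quote}
Ties between plans are broken by a fixed rule. By \eqref{eq:param}, a plan with $W\le L$ satisfies
\begin{equation}\label{eq:sizes}
1/\eta\le L/8,\qquad 2n=4W/\eta\le WL/2\le L^2/2 .
\end{equation}
By \eqref{eq:lindley}, \eqref{eq:cap} and induction over the epochs,
\begin{equation}\label{eq:sure}
\text{an epoch of level $L$ starts with $\norm Q\le L^4$, keeps $\norm Q\le3L^4$, and lasts at most $2T$ slots.}
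\end{equation}
The triples $(Q,Z,L)$ at the starts of the epochs form a time-homogeneous Markov chain with finitely many states at each level.

\section{Throughput Optimality and Backlog}\label{sec:main}

\begin{theorem}\label{thm:main}
OTP is throughput optimal for every MDPN of Section~\ref{sec:model}.
\end{theorem}

\begin{theorem}\label{thm:backlog}
Suppose that $Z(0)$ lies in a $(D,\epsilon)$-admissible set. Then OTP has the following properties.
\begin{enumerate}
\item[(a)] For every initial queue vector,
\[
\limsup_{t\to\infty}\frac1t\sum_{s<t}\E\norm{Q(s)}\le C\,\frac{B^2D}{\epsilon}.
\]
\item[(b)] If $Q(0)=0$, then
\[
\sup_{t\ge0}\E\norm{Q(t)}\le C\,\frac{MB^2D}{\epsilon}\,\log^2\Big(\frac{2RMB^2D}{\epsilon}\Big).
\]
\end{enumerate}
\end{theorem}

The proofs pass through three timescales. Proposition~\ref{prop:track} treats one round, Proposition~\ref{prop:trial} one trial, and Proposition~\ref{prop:epoch} one epoch.

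\subsection{Tracking a Stationary Measure}
The \emph{model trial} is the trial of Section~\ref{sec:trial} with (S1)--(S3) removed and with transitions drawn from the plan. That is, main slots use $\tilde P$, and travel towards $y$ uses $\tilde P^y$.

\begin{proposition}\label{prop:track}
For each $k$, the probability that the model trial jumps in step 3 of round $k$ is at most $4B/w$. The probability that it aborts there is at most $30B^2/w^2$.
\end{proposition}

\begin{proof}
We claim that at the start of each round, on the event of no abort so far, $(X,J)$ has a subprobability density at most $\mu_jp(x)$. This holds in the first round. Suppose that it holds in some round.

Travel ends almost surely and does not change $(X,J)$. Since $\mu$ is stationary for $\tilde P$, the event $\mu(z')=0$ has probability zero, and $(X,J')$ has density at most $\mu_jp(x)$. Hence $(X',J')$ has density at most $\mu_jp(x-v_j)$. The accepted part has density at most $\mu_j\min\{p(x),p(x-v_j)\}$. On rejection, $X'$ has density at most $e^+(x)$. So jumps contribute a density at most $\mu_j[p(x)-p(x-v_j)]_+$. The two contributions add up to $\mu_jp(x)$, which proves the claim.

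The same calculation bounds the probabilities of a jump and of an abort by
\begin{equation}\label{eq:tv}
\int e^+=\frac12\sum_j\mu_j\norm{p(\cdot-v_j)-p}_{L^1}
\quad\text{and}\quad
\int[e^+-e^-]_+=\frac12\Big\lVert\sum_j\mu_jp(\cdot-v_j)-p\Big\rVert_{L^1},
\end{equation}
respectively.

Write $p=e^{-U}$ inside the cube. The function $U$ is convex, and $\partial_rU=(\pi/w)\tan(\pi x_r/2w)$. Under $p$ these partial derivatives are independent and centred. Direct integration gives, for every vector $v$,
\[
\int p\,(\partial_vU)^2=\int p\,\partial_v^2U=\pi^2\norm v_2^2/w^2 .
\]
We have $\partial_vp=-p\,\partial_vU$ and $\partial_v^2p=p(\partial_vU)^2-p\,\partial_v^2U$. Therefore $\norm{\partial_vp}_{L^1}\le\pi\norm v_2/w$ and $\norm{\partial_v^2p}_{L^1}\le2\pi^2\norm v_2^2/w^2$. The function $p$ has a Lipschitz gradient on all of $\mathbb R^{R+1}$, so Taylor's formula yields
\[
\norm{p(\cdot-v)-p}_{L^1}\le\frac{\pi\norm v_2}{w},\qquad
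\norm{p(\cdot-v)-p+\partial_vp}_{L^1}\le\frac{\pi^2\norm v_2^2}{w^2}.
\]
By \eqref{eq:v}, $\sum_j\mu_j\partial_{v_j}p=0$. So the two quantities in \eqref{eq:tv} are at most $\pi\sqrt6\,B/(2w)\le4B/w$ and $3\pi^2B^2/w^2\le30B^2/w^2$.
\end{proof}

\subsection{Trials and Epochs}
A change of measure carries this estimate over to the true network. The proof is in Appendix~\ref{app:trial}.

\begin{proposition}\label{prop:trial}
Given any past for which the current estimates are valid, a trial is a failure with probability at most $1/8$.
\end{proposition}

For a $(D,\epsilon)$-admissible set $\cK$, put
\[
W^*=2^{20}B^2D/\epsilon,\qquad \bar W_L=\min\{L,W^*\},\qquad K_L=2^{25}M\bar W_L\log^2L .
\]
The choice of $L_0$ ensures that $B\le\bar W_L$ and $B+K_L\le L^3$ at every level.

\begin{proposition}\label{prop:epoch}
Consider an epoch of level $L$ that starts at time $t_0$. Condition on the history up to the end of its warm-up, and suppose that the server state is then in $\cK$.
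\begin{enumerate}
\item[(a)] There is an event of probability at least $1-L^{-70}$ on which
\begin{equation}\label{eq:good}
\norm{Q(t)}\le\max\{\norm{Q(t_0)}-(t-t_0)/L,\ B\}+K_L
\end{equation}
at all times $t$ from the start of the epoch to its end. If $L\ge W^*$, the epoch is complete on this event.
\item[(b)] The sum of $\norm{Q(t)}$ over the slots of the epoch has mean at most $CW^*L^{12}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:epoch}. We call the epoch \emph{good} if the event in (a) occurs, and \emph{bad} otherwise.

\subsection{Stochastic Stability}
By Proposition~\ref{prop:epoch}, a level above $W^*$ is halved far more often than it is doubled. Appendix~\ref{app:main} uses $L^{12}$ as a Lyapunov function to deduce Theorems~\ref{thm:main} and~\ref{thm:backlog}.

\begin{remark}
Apart from boundedness, these proofs use only that $(Z(t+1),\sigma(t),\alpha(t))$ has a law determined by $I(t)$. They therefore allow arrivals that depend on the server state. They also allow routing between queues, provided that unused service forwards dummy requests, since transfers can then be counted in $\alpha(t)$. In both cases the slack is computed from $m_i=\E[\xi(t)\mid I(t)=i]$.
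\end{remark}

\section{Conclusions}
Throughput optimality in a finite MDPN needs neither a model of the servers nor any mixing, provided that server states and offered service are observed. In the worst case, not knowing the model costs at most a constant factor in the long-run backlog. It costs a factor $M$, up to logarithms, in the peak mean backlog. For dense transition laws $M=|\cZ|^2|\cA|$, and this paper leaves open whether the peak bound then holds with $|\cZ||\cA|$ in place of $M$.

\appendix

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textit{The base network.}
Write $|\cZ|=2^{h+1}$ and put $\delta=5/D$. Then $\delta\le1/4$ and $(1-\delta)^h\ge1/2$. The states are the nodes of a complete binary tree of depth $h$ and one further state $\star$. The schedule is $B$ at $\star$ and $0$ elsewhere. Arrivals equal $B$ with probability $\lambda/B$ and $0$ otherwise.

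From $\star$, the servers move to the root with probability $\delta$ and otherwise stay. From a node, they move to $\star$ with probability $\delta$. Otherwise they stay if the node is a leaf, and move to a child if it is not. The first action selects the left child and every other action the right child.

Each pair has two successors. Under every rule, $\star$ is reached from every state and has a self-loop, so the model is unichain and aperiodic. The mean time to reach $\star$ is at most $1/\delta$. A cycle between successive entries to $\star$ has mean length at most $2/\delta$, and it can be steered through a given node with probability at least $1/2$. By Wald's identity, every state can be reached from every other in mean time at most $5/\delta=D$. These facts remain true for the perturbed networks below.

Let $O(t)$ be the indicator of $Z(t)=\star$. We start the servers at the root.

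\medskip\noindent\textit{Part (a).}
Take $\lambda=B/2-\epsilon$. Every stationary measure gives $\star$ mass $1/2$, so the slack is $\epsilon$. Put $\beta=\epsilon/B\le1/32$ and
\[
G(t)=\frac{Q(t)}{B}+\frac{1-O(t)}{2\delta}.
\]
The queue length is a multiple of $B$, so service is unused exactly when $G(t)=0$. Under any action, the increment of $O$ has conditional mean $\delta(1-2O(t))$ and conditional variance $\delta(1-\delta)$. Hence the increment of $G$ has conditional mean $-\beta+\mathbf 1\{G(t)=0\}$ and conditional variance at least $3/(16\delta)$. It follows that
\[
\E G(t+1)^2-\E G(t)^2\ge-2\beta\,\E G(t)+\frac{3}{16\delta}.
\]
The increments of $G$ are bounded. So for small $\theta>0$ we have $\E e^{\theta G(t+1)}\le(1-\theta\beta/2)\E e^{\theta G(t)}+2$, and $\E G(t)^2$ is bounded in $t$. Summing the display, the time average of $\E G$ has lower limit at least $3/(32\delta\beta)$. Also $Q/B\ge G-1/(2\delta)\ge G-1/(64\delta\beta)$. So the lower limit for $\E Q$ is at least $5B/(64\delta\beta)=B^2D/(64\epsilon)$.

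\medskip\noindent\textit{Part (b).}
Take $\lambda=B/2+\epsilon$ and $\gamma=32\epsilon/B\le1$. There are $M/4\ge64$ pairs whose state is a leaf. For each such pair $i$, form network $i$ by raising its probability of moving to $\star$ to $(1+\gamma)\delta$.

Consider the rule that steers to this leaf and plays $i$. A sojourn in the tree has mean length
\[
\frac1\delta\Big(1-(1-\delta)^h\frac{\gamma}{1+\gamma}\Big)\le\frac{1-\gamma/4}{\delta}.
\]
So $\star$ has stationary mass at least $1/(2-\gamma/4)\ge1/2+\gamma/16$, and the slack is at least $\epsilon$.

Let $x=M/(2^{14}\gamma^2\delta)$ and $\tau=\lfloor x\rfloor$. Let $\nu_i$ count the plays of $i$ before time $\tau$. Write $\E_0$ and $\E_i$ for expectations in the base network with this $\lambda$ and in network $i$. Choose $i$ with $\E_0\nu_i\le4\tau/M\le\tau/64$. Each play of $i$ contributes at most $2\gamma^2\delta$ to the relative entropy of the history under $\E_0$ with respect to $\E_i$, and other plays contribute nothing. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{4\gamma^2\delta\tau/M}\le1/64$. Hence $\E_i\nu_i\le\tau/32$.

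In network $i$,
\[
0\le\E_iO(\tau)=\delta\Big(\tau-2\sum_{t<\tau}\E_iO(t)\Big)+\gamma\delta\,\E_i\nu_i .
\]
Therefore
\[
\E_iQ(\tau)\ge\lambda\tau-B\sum_{t<\tau}\E_iO(t)\ge\epsilon\tau-16\epsilon\,\E_i\nu_i\ge\epsilon\tau/2 .
\]
If $x\ge1$, this is at least $\epsilon x/4$. If $x<1$, then $\E_iQ(1)=\lambda\ge\epsilon x$. Since $\epsilon x=MB^2D/(5\cdot2^{24}\epsilon)$, the result follows. \qed

\section{One Trial: Proof of Proposition~\ref{prop:trial}}\label{app:trial}

By \eqref{eq:param}, $nB^2/w^2=24\cdot2^{-14}/d\le24\cdot2^{-14}$.

\medskip\noindent\textit{Step 1: the model trial.}
By Proposition~\ref{prop:track}, the model trial aborts with probability at most $30nB^2/w^2\le720\cdot2^{-14}$. Its mean number of jumps is at most $1+4nB/w\le97B/\eta$. Travel occurs only after a jump, and then has conditional mean length at most $d$. So the mean overhead is at most $194Bd/\eta=194\cdot2^{-14}w/B$. By Markov's inequality, the model trial aborts or has overhead above $w/B$ with probability at most $914\cdot2^{-14}$.

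\medskip\noindent\textit{Step 2: change of measure.}
Define the \emph{halted trial} by removing (S3) and stopping just before any slot that would cause (S1). This is possible because the pair played in a slot is known before its transition. The halted trial lasts at most $2n$ slots, and it depends only on the server states and the controller's draws. Let $\mathcal E$ be the event that it ends by an abort or by (S2).

We compare its laws under the true transitions and under those of the plan. In slot $t$, let $f_t$ and $\tilde f_t$ be the two laws of the next state. Both belong to $\cP_{I(t)}$, so $h_t:=H^2(f_t,\tilde f_t)\le4u_{I(t)}$. Thus $\sum_th_t\le4\kappa$ on every path. The controller's draws follow the same rules under both laws, so the likelihood ratio is
\[
\rho=\prod_t\frac{\tilde f_t(Z(t+1))}{f_t(Z(t+1))}.
\]
Under the true law, the square root of the $t$th factor has conditional mean $1-h_t$. By optional stopping, $\sqrt\rho/\prod_t(1-h_t)$ has mean one. Hence $\E\sqrt\rho\ge1-4\kappa$. The total variation distance between the two laws is at most $\sqrt{1-(\E\sqrt\rho)^2}\le\sqrt{8\kappa}=1/16$. By Step 1, the true probability of $\mathcal E$ is at most $914\cdot2^{-14}+1/16$.

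\medskip\noindent\textit{Step 3: noise.}
In the actual trial, the partial sums of $\xi(t)-m_{I(t)}$ form a martingale with at most $2n$ increments. Each has mean square Euclidean norm at most $2B^2$. Let $\mathcal E'$ be the event that the Euclidean norm of this martingale ever exceeds $w$. By Doob's inequality, its probability is at most $4nB^2/w^2\le96\cdot2^{-14}$.

Run the actual and halted trials with the same randomness. Then $\mathcal E\cup\mathcal E'$ has probability at most $1010\cdot2^{-14}+1/16<1/8$.

\medskip\noindent\textit{Step 4: success.}
Suppose that neither event occurs and that the actual trial is not a learning trial. We show that it is a success. It is an initial segment of the halted trial, so it does not abort and its overhead is at most $w/B$.

Fix $r$, and put $b_i=\hat m_{i,r}+2B\sqrt{u_i}\in[-B,3B]$ and $\bar b=\sum_i\mu_ib_i\ge\eta$. Then $b_i-\bar b=v_{i,r}+v_{i,R+1}$. If a round is entered by an acceptance, $b_J-\bar b$ equals the increment of $X_r+X_{R+1}$ made on entering it. If it is entered by a jump, the two differ by at most $4B$; here the increment for the first round is taken to be zero.

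Take an interval $[s,t)$ of the trial that contains $k$ main slots. These belong to consecutive rounds, and $X$ stays in the cube. So the increments of $X_r+X_{R+1}$ for these rounds sum to at least $-4w$. Three further losses must be counted.
\begin{itemize}
\item A jump costs at most $4B$, and a travel slot has $m_{i,r}\ge-B$. The overhead therefore costs at most $4w$.
\item Validity gives $m_{i,r}\ge b_i-4B\sqrt{u_i}$. By the Cauchy--Schwarz inequality, this costs at most $4B\sqrt{n\kappa}\le w$ over the main slots.
\item The martingale of Step 3 costs at most $2w$.
\end{itemize}
Hence $\sum_{s\le s'<t}\xi_r(s')\ge k\eta-11w$ for every $r$. So (S3) does not occur, and the trial plays all $n$ main slots. Over the whole trial, $Y\le11w-n\eta=-13w\le-W$. \qed

\section{One Epoch: Proof of Proposition~\ref{prop:epoch}}\label{app:epoch}

We work throughout under the conditioning and the hypothesis of the proposition.

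\subsection{Estimation}

\begin{lemma}\label{lem:valid}
With probability at least $1-L^{-75}$, every refresh in the epoch gives valid estimates. Whenever the estimates are valid, there is a plan of width at most $W^*$.
\end{lemma}

\begin{proof}
We may generate the outcomes of the successive plays of each pair in advance, as an i.i.d.\ sequence. Fix $i$ and a sample size $1\le N\le2T$. Validity is automatic when $u_i=1$.

A given empirical law $f$ occurs with probability at most $e^{-N\,\mathrm{KL}(f\|P_i)}$ \citep[Section~11.1]{CT}. At most $(|\cZ|N)^k$ empirical laws have support size $k$. Since $\mathrm{KL}\ge2H^2$ and $e^{-2\iota}=L^{-100}$, the probability that $H^2(P_i,\hat P_i)>\Gamma_i\iota/N$ is at most
\[
\sum_{k\ge1}\big(|\cZ|NL^{-100}\big)^k\le2|\cZ|NL^{-100}.
\]
By Hoeffding's inequality, $\norm{\hat m_i-m_i}>2B\sqrt{\iota/N}$ has probability at most $2RL^{-100}$. A union bound over $i$ and $N$ gives at most $12R|\cZ|^2|\cA|T^2L^{-100}\le L^{-75}$.

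For the second claim, take $\mu$ and the rules $\pi^y$ from Definition~\ref{def:adm}, and let $\tilde P=P$. Choose $d\in[D,2D)$ and $\eta\in(\epsilon/2,\epsilon]$ of the required form. Validity gives condition (i) of a plan. For (ii), let $\tilde P^y_i=P_i$ when the state of $i$ is in $\cK$. No other pair has been played since the warm-up, so for those pairs we may let $\tilde P^y_i$ be the point mass at $y$. The width is at most $48\cdot2^{14}B^2D/\epsilon\le W^*$.
\end{proof}

\begin{lemma}\label{lem:count}
Almost surely the epoch has at most $2^{23}M\log^2L$ learning trials. This number is less than $L^2-1$.
\end{lemma}

\begin{proof}
Consider a learning trial. Let $N_i$ be the counts at the latest refresh, let $\nu_i$ count the plays of $i$ in the trial, and put $x_i=\nu_i/(1+N_i)$. Since $\Gamma_i\le M_i$, we have $u_i\le2\iota M_i/(1+N_i)$. So (S1) gives $\sum_iM_ix_i>\kappa/(2\iota)$.

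Let $\Phi=\sum_iM_i\log(1+N_i')$, where $N_i'$ is the running count of plays since the warm-up. Between the latest refresh and the end of this trial, $\Phi$ grows by at least
\[
\sum_iM_i\log(1+x_i)\ge\log\Big(1+\sum_iM_ix_i\Big)\ge\frac{\kappa}{4\iota}.
\]
These periods are disjoint for different learning trials. Also $\Phi$ is nondecreasing and $0\le\Phi\le M\log(1+2T)\le13M\log L$. So there are at most $52\,\iota M\log L/\kappa\le2^{23}M\log^2L$ learning trials. The last claim follows from $L\ge2^{30}M$.
\end{proof}

Index the trials of the epoch by $k$, with parameters $W_k$, $n_k$ and $\eta_k$. There are at most $T$ of them. Let $F_k$ and $\Lambda_k$ indicate a failure and a learning trial. Let $\cV$ be the set of trials that begin before any refresh has given invalid estimates. Membership of $\cV$ is determined when the trial starts. For $k\in\cV$, Lemma~\ref{lem:valid} gives $W_k\le\bar W_L$, and Proposition~\ref{prop:trial} shows that $F_k$ has conditional mean at most $1/8$.

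\subsection{Proof of Part (a)}
For $k\in\cV$, put $x=W_k/(2\bar W_L)\le1/2$. Since $e^{2x}-1\le4x$, the conditional mean of $\exp(x(2F_k-1/2))$ is at most $e^{-x/2}(1+x/2)\le1$. Apply the maximal inequality for nonnegative supermartingales from each of the at most $T$ starting indices. With probability at least $1-TL^{-100}$, every block of consecutive trials in $\cV$ then satisfies
\begin{equation}\label{eq:block}
\sum_kW_k(2F_k-\tfrac12)\le200\,\bar W_L\log L .
\end{equation}
The good event is that \eqref{eq:block} holds for all blocks and that all refreshes are valid. Its probability is at least $1-L^{-88}-L^{-75}\ge1-L^{-70}$. We now work on this event.

By \eqref{eq:cap}, the value of $Y$ over the whole of trial $k$ is at most
\[
-W_k+2W_k(F_k+\Lambda_k)=-\tfrac12W_k+W_k(2F_k-\tfrac12)+2W_k\Lambda_k .
\]
By \eqref{eq:sizes}, $W_k/2$ is at least the length of the trial divided by $L$.

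An interval $[s,t)$ of the epoch splits into a part of the warm-up, a block of whole trials and at most two partial trials. A partial trial of length $\ell$ has $Y\le2\bar W_L-\ell/L$. A part of the warm-up of length $\ell$ has $Y\le B\ell\le2\bar W_L\log_2L-\ell/L$. With \eqref{eq:block} and Lemma~\ref{lem:count}, this gives
\[
Y(s,t)+\frac{t-s}{L}\le\bar W_L\big(2^{24}M\log^2L+200\log L+4+2\log_2L\big)\le K_L .
\]
Now \eqref{eq:good} follows from \eqref{eq:lindley}. In particular, $\norm Q\le L^4+L^3\le2L^4$ throughout the epoch.

If $L\ge W^*$, every refresh finds a plan of width at most $L$. So the epoch lasts at least $T$ slots. By \eqref{eq:good} it ends with $\norm Q\le B+K_L\le L^3\le(L/2)^4$, and it is complete.

\subsection{Proof of Part (b)}
Let $q_k$ and $q_{k+1}$ be the values of $\norm Q$ at the start and at the end of trial $k$. By \eqref{eq:lindley} and \eqref{eq:cap}, $\norm Q\le\max\{q_k+W_k,2W_k\}$ throughout the trial. After a success, $q_{k+1}\le\max\{q_k-W_k,2W_k\}$. Hence
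\[
q_{k+1}^2-q_k^2\le-2W_kq_k+5W_k^2+4W_kq_k(F_k+\Lambda_k).
\]
Dividing by $\eta_k=2W_k/n_k$ gives
\[
\frac{q_{k+1}^2-q_k^2}{\eta_k}\le-n_kq_k+\tfrac52n_kW_k+2n_kq_k(F_k+\Lambda_k).
\]
Sum this over $k\in\cV$. The plan changes only after a learning trial, so the left side telescopes over at most $L^2$ stretches. A trial starts with $q_k\le2L^4$, so by \eqref{eq:sizes} the sum on the left is at least $-L^{11}$. Likewise, $\sum_k2n_kq_k\Lambda_k\le L^8$. Taking expectations,
\[
\tfrac34\,\E\sum_{k\in\cV}n_kq_k\le\tfrac52W^*\,\E\sum_{k\in\cV}n_k+L^{11}+L^8 .
\]
A success lasts at least $n_k$ slots, so $\sum_{\cV}n_k\le2T+\sum_{\cV}n_kF_k+L^4$. Thus $\E\sum_{\cV}n_k\le3T$, and then $\E\sum_{\cV}n_kq_k\le11W^*T$.

Trial $k\in\cV$ contributes at most $2n_k(q_k+2W^*)$ to the sum of $\norm{Q(t)}$. These contributions have total mean at most $34W^*T$. By \eqref{eq:sure}, the warm-up contributes at most $3L^4\log_2L$. By \eqref{eq:sure} and Lemma~\ref{lem:valid}, the trials outside $\cV$ contribute at most $6L^{16}L^{-75}$ in mean. This proves (b). \qed

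\section{Stochastic Stability: Proofs of Theorems~\ref{thm:main} and~\ref{thm:backlog}}\label{app:main}

Let $L_j$ be the level of epoch $j=1,2,\dots$, and put $V_j=L_j^{12}$. By \eqref{eq:sure}, epoch $j$ lasts at most $2V_j$ slots.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\lambda\in\mathcal C^\circ$. The states reachable from a given state form a closed set. So every state leads to some closed class, and within a closed class every state leads to every other. In such a class, a rule that follows shortest paths in the graph of possible transitions reaches its target in finite mean time. Hence all closed classes are $(D,\epsilon)$-admissible, for some common $D$ and $\epsilon$.

From any state, uniformly random actions enter a closed class within $|\cZ|$ slots with probability bounded away from zero. So the probability that a warm-up ends outside the closed classes tends to zero as $L\to\infty$, uniformly in the starting state. By Proposition~\ref{prop:epoch}(a), there is a level $L'\ge2L_0$ such that every epoch of level at least $L'$ is incomplete with conditional probability at most $2^{-14}$. On $\{L_j\ge L'\}$, the conditional mean of $V_{j+1}$ is then at most
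\[
(2^{-12}+2^{12}\cdot2^{-14})V_j\le V_j/2 .
\]
So from a level $L\ge L'$, the mean number of slots until an epoch starts below level $L'$ is at most $4L^{12}$. From a level below $L'$, one epoch of bounded length leads to a level at most $L'$, and the same bound then applies. The states with level below $L'$ form a finite set, so the system is positive recurrent. \qed

\subsection{Proof of Theorem~\ref{thm:backlog}}
The servers never leave the admissible set, so Proposition~\ref{prop:epoch} applies to every epoch. In particular, for each slot $s$ and level $L$,
\begin{equation}\label{eq:rare}
\mathbb P(\text{a bad epoch of level $L$ starts at $s$})\le L^{-70}.
\end{equation}
Let $L^*$ be the least level that is at least $W^*$. Let $j(t)$ be the epoch that contains slot $t$.

\begin{lemma}\label{lem:high}
If $L_{j(t)}>\max\{L^*,L_1\}$, then a bad epoch of some level $L\ge\max\{L^*,L_{j(t)}/2\}$ starts in $[t-CL^{12},t]$.
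\end{lemma}

\begin{proof}
The level has risen, so there is a last incomplete epoch before $j(t)$. Let $L$ be its level. The subsequent levels start at $2L$ and are halved at each step until they reach $L_{j(t)}$. So all these epochs together last at most $CL^{12}$ slots. Also $2L\ge L_{j(t)}>L^*$, and so $L\ge L^*\ge W^*$. An incomplete epoch of such a level is bad.
\end{proof}

\noindent\textit{Part (a).}
By \eqref{eq:rare} and Lemma~\ref{lem:high},
\[
\E V_{j(t)}\le\max\{L^*,L_1\}^{12}+C\sum_LL^{24-70},
\]
which is bounded in $t$. The values $V_j$ of the complete epochs before $j(t)$ sum to at most $t$. We have $V_{j+1}-V_j\ge V_j$ after an incomplete epoch, and $V_{j+1}-V_j\ge-V_j$ after a complete one. So the values $V_j$ of the incomplete epochs before $j(t)$ sum to at most $t+V_{j(t)}$. Altogether, $\sum_{j\le j(t)}V_j\le2t+2V_{j(t)}$.

The event $\{j\le j(t)\}$ is determined when epoch $j$ starts. Proposition~\ref{prop:epoch}(b) therefore gives
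\[
\sum_{s<t}\E\norm{Q(s)}\le CW^*\,\E\sum_{j\le j(t)}V_j\le CW^*\big(2t+2\,\E V_{j(t)}\big).
\]
Divide by $t$ and let $t\to\infty$.

\medskip\noindent\textit{Part (b).}
Now $Q(0)=0$, so $L_1=L_0\le L^*$. Fix $t$, and write $\hat L=\max\{L,L^*\}$ for a level $L$. We claim that at least one of the following holds.
\begin{enumerate}
\item[(A)] $\norm{Q(t)}\le CMW^*\log^2L^*$.
\item[(B)] For some level $L$ with $L^4\ge L^*$, a bad epoch of level $L$ starts in $[t-C\hat L^{12},t]$, and $\norm{Q(t)}\le C\hat L^4$.
\end{enumerate}
If $L_{j(t)}>L^*$, then (B) follows from Lemma~\ref{lem:high} and \eqref{eq:sure}.

Suppose that $L_{j(t)}\le L^*$. Let $j'$ be the last complete epoch before $j(t)$, or let $j'=1$ if there is none. Call the epochs $j',\dots,j(t)$ \emph{recent}. From epoch $j'+1$ to epoch $j(t)$ the levels double at each step. So the recent epochs have levels at most $2L^*$, and no level occurs more than twice among them. Their total length is at most $C(L^*)^{12}$. If one of them is bad and its level satisfies $L^4\ge L^*$, then (B) holds.

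Otherwise, every bad recent epoch has $L^4<L^*$. There are three cases.
\begin{itemize}
\item Some recent epoch is bad. Then $L^*>L_0$, so $L^*<2W^*$. By \eqref{eq:sure}, $\norm Q\le6W^*$ throughout the last such epoch.
\item All recent epochs are good, and some epoch before $j(t)$ is complete. By \eqref{eq:good}, epoch $j'$ ends with $\norm Q\le B+K_{L_{j'}}$.
\item All recent epochs are good, and no epoch before $j(t)$ is complete. Then epoch $j'=1$ starts with empty queues.
\end{itemize}
In each case, the epochs between the time just identified and $t$ are good. By \eqref{eq:good}, a good epoch of level $L$ raises $\norm Q$ by at most $B+K_L\le2K_L$. Since $\sum_{L\le2L^*}\bar W_L\le4W^*$,
\[
\norm{Q(t)}\le6W^*+4\sum_{L\le2L^*}K_L\le CMW^*\log^2L^* .
\]
This is (A), and the claim is proved.

If $L^4\ge L^*$, then $\hat L\le L^4$. The claim and \eqref{eq:rare} now give
\[
\E\norm{Q(t)}\le CMW^*\log^2L^*+C\sum_{L:\,L^4\ge L^*}\hat L^{16}L^{-70}\le CMW^*\log^2L^*+C\sum_LL^{-6}.
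\]
Finally, $L^*\le\max\{L_0,2W^*\}$, $|\cZ|^2|\cA|\le M^2$ and $B\le B^2D/\epsilon$. So $\log L^*\le C\log(2RMB^2D/\epsilon)$, which completes the proof. \qed

\end{document}
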